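\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{The number of moments needed to describe a Wasserstein ball.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many moments are needed to describe a Wasserstein ball around an $N$-point empirical measure, up to a factor $D$ in its radius. For $D=3$, $N$ moments always suffice. For each fixed $1<D<3$, the worst case over all metrics is $\exp(\Theta(\sqrt N))$. For $D=1+\epsilon$ and Euclidean spaces of unrestricted dimension, the worst case is $N^{\epsilon^{-2+o(1)}}$ when first $N\to\infty$ and then $\epsilon\to0$. For small balls around a fixed, affinely spanning sample inside a Euclidean domain of dimension $n\geq2$, the number is $\epsilon^{-2n/(n+2)}$ up to logarithmic factors.
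\end{abstract}

\maketitle

\section{Introduction}

In its classical form, minimum cross-entropy inference starts from a finite list of functions and some information about their expected values, or moments. It then updates a prior density $p$ to the density $q$ which is compatible with this information and has the smallest cross-entropy $H(q,p)=\int q\log(q/p)$. The list of functions belongs to the data and is the same for every prior.

Vargas and Velasco~\cite{VV} apply this principle to information of a different kind, namely that $q$ is close in Wasserstein distance to the empirical measure of a sample. They justify this by rewriting the information as a continuum of moment inequalities. Two questions arise:
\begin{enumerate}
\item How few moments suffice to describe a Wasserstein ball, if we accept some loss in its radius?
\item How does the answer depend on the underlying geometry?
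\end{enumerate}
We answer both with lower bounds that hold for every choice of functions, together with constructions that match them.

Let us fix the setting. Let $K\subseteq\RR^n$ be the closure of a bounded open set, with a continuous metric $d$. Let $x_1,\dots,x_N\in K$ be distinct, $N\geq2$, and let $\mu$ be their empirical measure. We write $\W$ for the Wasserstein distance with cost $d$. For $\delta>0$, the ball $B_\delta(\mu)$ is the set of probability densities $q$ on $K$ with $\W(q,\mu)\leq\delta$. A \emph{prior} is a continuous and strictly positive density. For $\lambda\in\RR^N$ put
\[\phi_\lambda(y):=\min_i\{d(y,x_i)-\lambda_i\},\qquad \overline\lambda:=\frac1N\sum_i\lambda_i.\]
The description in~\cite[Theorem 1.1]{VV}, which builds on Carlsson, Behroozi and Mihic~\cite{CBM}, is that $q\in B_\delta(\mu)$ exactly when $\int\phi_\lambda q+\overline\lambda\leq\delta$ for all $\lambda$.

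A \emph{moment set of order $m$} is a set of densities of the form
\[\M=\Big\{q:\ \Big(\int_Kf_1q,\dots,\int_Kf_mq\Big)\in\mathcal C\Big\},\]
where the $f_j$ are bounded Borel functions and $\mathcal C\subseteq\RR^m$ is arbitrary. For $D\geq1$ define
\[m(\mu,\delta,D):=\inf\{m:\ B_\delta(\mu)\subseteq\M\subseteq B_{D\delta}(\mu)\text{ for a moment set $\M$ of order $m$}\}.\]
The functions may depend on the sample, the metric, $\delta$ and $D$. We count only the functions, and allow any number of constraints on their moments.

Our first result determines $\log m$ in the worst case, up to absolute constants, jointly in $N$ and $D$.

\begin{theorem}\label{thm:general}
There are absolute constants $c,C,N_0>0$ with the following properties. Let $N\geq N_0$ and $1+2e^{-N}\leq D\leq3$, and set
\[L:=\log\frac2{D-1},\qquad E:=\log N+\sqrt{NL}\,\log(2+L).\]
\begin{enumerate}
\item For every $K$, $d$, sample and radius, $m(\mu,\delta,D)\leq e^{CE}$ and $m(\mu,\delta,3)\leq N$.
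\item Let $K=[-2,2]^N$ with the maximum norm, and let $x_i$ be twice the $i$-th standard basis vector. Then $m(\mu,\delta,D)\geq e^{cE}$ for all $0<\delta\leq1/8$.
\end{enumerate}
\end{theorem}

Thus there is a threshold at the factor $3$. In the worst case, polynomially many moments suffice exactly when $3-D=O(\log^2N/N)$, and every fixed $D\in(1,3)$ costs $\exp(\Theta(\sqrt N))$ moments. For $D=1+\epsilon$ with $2e^{-N}\leq\epsilon\leq1/10$, the exponent has order $\sqrt{N\log(1/\epsilon)}\,\log\log(1/\epsilon)$. By comparison, rounding the $N$ weights or the $N$ distances gives a bound exponential in $N$.

For the Euclidean distance the growth in $N$ is polynomial in every dimension. Our second result finds how the degree of this polynomial depends on the accuracy.

\begin{theorem}\label{thm:euclid}
Let $d$ be the Euclidean distance and $0<\epsilon\leq1$.
\begin{enumerate}
\item For every dimension, domain, sample and radius, $m(\mu,\delta,1+\epsilon)\leq N^{C/\epsilon^2}$, with $C$ absolute.
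\item Let $\alpha\in(0,1)$ and let $\epsilon$ be small enough in terms of $\alpha$. There is $\delta_0=\delta_0(\alpha,\epsilon)>0$ such that, for all large $N$, some sample of size $N$ in a Euclidean unit ball (of dimension depending on $N$) satisfies
\[m(\mu,\delta,1+\epsilon)\geq N^{\epsilon^{-2+\alpha}}\quad\text{for all }0<\delta\leq\delta_0.\]
\end{enumerate}
\end{theorem}

The third result concerns a fixed sample, and holds for every nondegenerate one.

\begin{theorem}\label{thm:fixed}
Let $d$ be the Euclidean distance and $n\geq2$. Assume that the sample lies in the interior of $K$ and affinely spans $\RR^n$. There are $c,C,\delta_0,\epsilon_0>0$, depending on $K$ and the sample, such that for $0<\delta\leq\delta_0$ and $0<\epsilon\leq\epsilon_0$,
\[c\,\epsilon^{-\frac{2n}{n+2}}\leq m(\mu,\delta,1+\epsilon)\leq C\,\epsilon^{-\frac{2n}{n+2}}\log^{2N}(1/\epsilon).\]
\end{theorem}

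In particular these balls have no exact description of finite order. In the plane, where the experiments of~\cite{VV} take place, they need $1/\epsilon$ moments up to logarithms.

Earlier work gives upper bounds of this kind. The closest is by Agarwal, Raghvendra, Shirzadian and Yao~\cite[Theorem 1.2]{ARSY}, who approximate semi-discrete transport within a factor $1+\epsilon$ by discretizing the density to $N\epsilon^{-O(n)}$ points. Alfonsi, Coyaud, Ehrlacher and Lombardi~\cite{ACEL} relax the marginal constraints of a transport problem to moment constraints. Kong and Valiant~\cite{KV} determine how well the first $k$ power moments control the distance between two arbitrary measures on an interval, and Indyk and Price~\cite{IP} study linear measurements for sparse recovery in this distance. In our problem the center is known and the functions can be tailored to it. We know of no earlier lower bounds in this setting, and of no upper bound subexponential in $N$ that is valid for all metrics.

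The methods come from communication complexity. The exponent $\sqrt N$ is that of the approximate rank of the disjointness matrix, known from Razborov~\cite{Raz} and Aaronson and Ambainis~\cite{AA}. Our first two lower bounds use a version of Sherstov's pattern matrix method~\cite{Sh1}. It allows errors that are only controlled on average, and correlated inputs, which produce the factor $\log(2+L)$. Theorem~\ref{thm:euclid} part $(2)$ also relies on Sherstov's theorem on DNF formulas~\cite{Sh2}. The bound for $D=3$ is the triangle inequality, and Theorem~\ref{thm:euclid} part $(1)$ uses a standard covering estimate (compare~\cite{Zh}).

Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:app} translates both into statements about cross-entropy minimization.

\section{Preliminaries on duality, matrices and polynomials}

The letters $c,C$ denote positive constants, absolute unless stated otherwise. Write $d_i(y)=d(y,x_i)$, $d_{ij}=d(x_i,x_j)$ and $r=\min_id_i$. Let $R_i(\lambda)=\{y\in K:\phi_\lambda(y)=d_i(y)-\lambda_i\}$ be the weighted Voronoi regions.

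Call $\lambda$ \emph{admissible} if $\lambda_i-\lambda_j\leq d_{ij}$ for all $i,j$, or equivalently if $\phi_\lambda(x_i)=-\lambda_i$ for all $i$. For every probability measure $q$ on $K$, Kantorovich duality gives
\begin{equation}\label{eq:dual}
\W(q,\mu)=\sup_{\lambda\in\RR^N}\Big(\int\phi_\lambda\,dq+\overline\lambda\Big).
\end{equation}
Admissible vectors suffice here, since replacing each $\lambda_i$ by $-\phi_\lambda(x_i)\geq\lambda_i$ does not change $\phi_\lambda$. Taking $\lambda=0$ gives $\int r\,dq\leq\W(q,\mu)$.

\subsection{The factorization norm}
Our matrices have finitely many distinct rows and columns. The norm $\gamma_2(A)$ is the least value of $\max_s|a_s|\max_t|b_t|$ over all Euclidean factorizations $A(s,t)=\langle a_s,b_t\rangle$. It is submultiplicative under entrywise products, as one sees by taking tensor products. We use three standard facts~\cite{LMSS,LS}.
\begin{enumerate}
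\item[(F1)] $\gamma_2(A)\leq\sqrt{\rk A}\,\max|A(s,t)|$. This follows from John's theorem.
\item[(F2)] If the real function $b$ takes at most $Q\geq2$ values, then the comparison matrices $\one[a(s)\leq b(t)]$ and $\one[a(s)<b(t)]$ have $\gamma_2\leq C\log Q$. This follows by splitting initial segments into dyadic intervals.
\item[(F3)] If $A$ has at most $M\geq2$ distinct rows and at most $M$ distinct columns, then for each $\eta>0$ there is $A'$ with $0\leq A'-A\leq\eta$ entrywise and
\[\rk A'\leq C\big(1+\gamma_2(A)^2\eta^{-2}\big)\log M.\]
This is the Johnson--Lindenstrauss lemma, followed by adding a constant.
\end{enumerate}

\subsection{Polynomial approximation}
We need three degree bounds. In the first two, $P$ is a real univariate polynomial.
\begin{enumerate}
\item[(P1)] \cite{NS} If $|P(\ell)|\leq1$ for $\ell=0,\dots,k$ and $P(0)-P(1)\geq\eta>0$, then $\deg P\geq c\sqrt{k\eta}$.
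\item[(P2)] \cite{BCWZ}, \cite[Theorem 1]{dW} If $|P(\ell)-\one[\ell=0]|\leq\eta$ for $\ell=0,\dots,k$, where $2^{-k}\leq\eta\leq1/3$, then $\deg P\geq c\sqrt{k\log(1/\eta)}$.
\item[(P3)] \cite[Theorem 1.1]{Sh2} For each $\eta>0$ there are an integer $w$ and $c_\eta>0$ such that the following holds for all $k$. Some $\Phi:\{\pm1\}^k\to\{0,1\}$ is a disjunction of conjunctions of at most $w$ literals each, and every polynomial within $1/3$ of $\Phi$ on $\{\pm1\}^k$ has degree at least $c_\eta k^{1-\eta}$.
\end{enumerate}
In the other direction we need approximants with controlled coefficients. Modifying the first zeros of a Chebyshev polynomial is an idea from approximate inclusion--exclusion~\cite{KLS}.

\begin{lemma}\label{lem:poly}
For $1/N\leq L\leq N$ there is a polynomial $P(u)=\sum_{j=0}^\nu c_j(u/N)^j$ with $\nu\leq C\sqrt{NL}$ such that
\[P(0)=1,\qquad |P(\ell)|\leq e^{-L}\text{ for }\ell=1,\dots,N,\qquad\sum_j|c_j|\leq6^\nu.\]
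\end{lemma}

\begin{proof}
Let $T_\nu$ be the Chebyshev polynomial and put
\[T(u):=T_\nu(1-2u/N)=\prod_{j=1}^\nu(1-u/u_j),\qquad u_j=N\sin^2\frac{(2j-1)\pi}{4\nu}.\]
Then $|T|\leq1$ on $[0,N]$. We will take $P(u)=\prod_j(1-u/u_j')$ with $u_j'\geq u_j$. This guarantees $\sum|c_j|\leq\prod_j(1+N/u_j)=T_\nu(3)\leq6^\nu$.

If $L<1$, take $\nu=\lceil\sqrt{NL}\rceil$ and $u_j'=u_j+1$. Then $P(u)=T(u-1)/T(-1)$ and $T(-1)\geq1+2\nu^2/N\geq1+2L\geq e^L$.

If $L\geq1$, take $k=\lceil L\rceil$ and $\nu=\lceil3\sqrt{Nk}\rceil\geq k$. For $j\leq k$ we have $u_j\leq\pi^2j^2/(36k)\leq j/e$. Set $u_j'=j$ for $j\leq k$ and $u_j'=u_j$ otherwise. Then $P$ vanishes at $1,\dots,k$, and for $k<\ell\leq N$,
\[|P(\ell)|=|T(\ell)|\prod_{j\leq k}\frac{u_j}{j}\cdot\frac{\ell-j}{\ell-u_j}\leq e^{-k}.\qedhere\]
\end{proof}

\section{Describing Wasserstein balls with few moments}\label{sec:upper}

Partition $K$ into the ordinary Voronoi cells $K_j\subseteq R_j(0)$, breaking ties by index. A \emph{shell} is a set $\{y\in K_j:\rho/2<r(y)\leq\rho\}$ with $\rho\in2^{\ZZ}$. The next Lemma shows that only a few shells matter, however the sample is spread out.

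\begin{lemma}\label{lem:shell}
Let $0<\tau\leq\min(\beta,1/2)$ and $M\geq1$. Suppose that on each shell there is a space of bounded Borel functions, of dimension at most $M$, which for every admissible $\lambda$ contains an $f$ with
\begin{equation}\label{eq:sandwich}
0\leq f-\phi_\lambda\leq\beta r.
\end{equation}
Then $m\big(\mu,\delta,\frac{1+\beta}{1-\tau}\big)\leq CN^2M\log(2/\tau)$ for all $\delta>0$. The moment set can be defined by linear inequalities, with functions that do not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of vectors $(1-\tau)\lambda$ with $\lambda$ admissible. Call a shell in $K_j$ critical if it contains a point with $\tau d_{ij}/2<r<d_{ij}/\tau$ for some $i\neq j$. There are at most $CN^2\log(2/\tau)$ critical shells.

Let $\lambda\in\mathcal A$, and consider a point of $K_j$ in no critical shell and an index $i\neq j$. If $r\leq\tau d_{ij}/2$, then
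\[d_i-\lambda_i\geq(d_{ij}-r)-\lambda_j-(1-\tau)d_{ij}\geq r-\lambda_j.\]
Otherwise $d_{ij}\leq\tau r$, and $d_i-\lambda_i\geq r-\lambda_j-\tau r$. Hence $r-\lambda_j$ satisfies~\eqref{eq:sandwich} at such points. Use this function outside the critical shells and the hypothesis on them. We obtain functions $f_\lambda$, for $\lambda\in\mathcal A$, which satisfy~\eqref{eq:sandwich} on all of $K$ and span a space of the claimed dimension. Define
\[\M:=\Big\{q:\int f_\lambda q+\overline\lambda\leq(1+\beta)\delta\text{ for all }\lambda\in\mathcal A\Big\}.\]
By~\eqref{eq:dual} and $\int rq\leq\W(q,\mu)$, this set contains $B_\delta(\mu)$. For admissible $\lambda$ we have $f_{(1-\tau)\lambda}\geq\phi_{(1-\tau)\lambda}\geq(1-\tau)\phi_\lambda$. So every $q\in\M$ satisfies $(1-\tau)\W(q,\mu)\leq(1+\beta)\delta$.
\end{proof}

For $0<\epsilon\leq1$, the choice $\beta=\epsilon/2$, $\tau=\epsilon/4$ gives a factor of at most $1+\epsilon$.

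Now fix a shell, with parameters $j$ and $\rho$. For $y$ in it and $\lambda$ admissible, set
\[a_i(y):=d_i(y)-d_{ij}\in[-r,r],\qquad b_i(\lambda):=\min(2\rho,\,d_{ij}-\lambda_i+\lambda_j)\in[0,2\rho].\]
Since $a_j+b_j=r\leq a_i+2\rho$, the truncation does not affect the minimum, and
\begin{equation}\label{eq:g}
g:=\phi_\lambda+\lambda_j=\min_i(a_i+b_i)\in[-r,r].
\end{equation}
Given $\xi\in(0,1]$, round $a_i,b_i$ up to multiples $\tilde a_i,\tilde b_i$ of $h:=\xi\rho/4$. Each of these takes at most $10/\xi$ values, and
\begin{equation}\label{eq:round}
\tilde g:=\min_i(\tilde a_i+\tilde b_i)\in[g,\,g+\xi r].
\end{equation}
We regard functions of $(\lambda,y)$ as matrices with rows $\lambda$ and columns $y$.

\begin{proof}[Proof of Theorem~\ref{thm:general} part $(1)$]
For admissible $\lambda$, the function equal to $r-\lambda_j$ on each $K_j$ satisfies~\eqref{eq:sandwich} with $\beta=2$, by~\eqref{eq:g}. The last step of the proof of Lemma~\ref{lem:shell}, with $\tau=0$, then gives $m(\mu,\delta,3)\leq N$. The moments used are those of $r$ and of $N-1$ of the indicators of the cells.

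For the other bound we may assume $L\geq1/N$, because $m$ is nonincreasing in $D$. Put $\xi:=e^{-L}=(D-1)/2$ and $\zeta:=\xi(1-\xi)^2$. Take $P$ from Lemma~\ref{lem:poly}, and on a given shell define
\[\ell_u:=\#\{i:\tilde a_i+\tilde b_i\leq u\},\qquad f_0:=-r+\int_{-r}^rP(\ell_u)^2\,du.\]
The integrand equals $1$ for $u<\tilde g$ and lies in $[0,\xi^2]$ otherwise. With $g':=\min(\tilde g,r)\geq g$, this gives $g'\leq f_0\leq g'+\xi^2(r-g')$. By~\eqref{eq:g} and~\eqref{eq:round},
\[0\leq f_0-g\leq(1-\xi^2)(g'-g)+\xi^2(r-g)\leq(\xi-\xi^3+2\xi^2)r=(2\xi-\zeta)r.\]

The matrix $\ell_u/N$ is an average of comparison matrices. By (F2) its $\gamma_2$ norm is at most $\Gamma:=C(1+L)$, where we take $C\geq1$. Submultiplicativity and Lemma~\ref{lem:poly} give $\gamma_2(P(\ell_u)^2)\leq(6\Gamma)^{2\nu}$. This matrix has at most $(10/\xi)^N$ distinct rows, and likewise for columns. By (F3) there is a matrix $A_u$ with
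\[0\leq A_u-P(\ell_u)^2\leq\zeta/4,\qquad\rk A_u\leq C(6\Gamma)^{4\nu}\zeta^{-2}N(1+L).\]
We can take $A_u$ to be constant in $u$ on each of at most $10/\xi$ intervals $I$ partitioning $[-\rho,\rho]$.

The function $f:=-\lambda_j-r+\int_{-r}^rA_u\,du$ satisfies~\eqref{eq:sandwich} with $\beta=2\xi-\zeta/2$. The integral is a sum over $I$ of the matrices $A_u$, with column $y$ multiplied by the length of $I\cap[-r(y),r(y)]$. So these functions span a space of dimension $M\leq2+(10/\xi)\max_u\rk A_u$.

Apply Lemma~\ref{lem:shell} with $\tau=\zeta/6$, for which $(1+\beta)/(1-\tau)\leq1+2\xi=D$. We have $\log(1/\zeta)\leq L+2\log(2N)$, $L\leq\sqrt{NL}$ and $\nu\log(6\Gamma)\leq C\sqrt{NL}\log(2+L)$. Therefore $m(\mu,\delta,D)\leq e^{CE}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid} part $(1)$]
Fix a shell and let $u_i=(x_i-x_j)/d_{ij}$ for $i\neq j$. On the shell, $d_i^2=r^2+d_{ij}^2-2d_{ij}\langle y-x_j,u_i\rangle$ and $d_i\geq\max(r,d_{ij}/2)$. Hence
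\[|d_i(y)-d_i(y')|\leq|r(y)-r(y')|+2|\langle y-y',u_i\rangle|.\]
Let $\eta=\epsilon/20$ and start from $v=(y-x_j)/\rho$, so that $|v|\leq1$. While some $|\langle v,u_i\rangle|$ exceeds $\eta$, take the first such $i$ and subtract $\operatorname{sign}\langle v,u_i\rangle\,\eta u_i$ from $v$. Each step lowers $|v|^2$ by more than $\eta^2$, so at most $(2N)^{1/\eta^2}$ sequences of steps occur.

Partition the shell according to this sequence and to $\lceil r/(\eta\rho)\rceil$. Two points in the same part have $|\langle y-y',u_i\rangle|\leq2\eta\rho$ for all $i\neq j$. Thus every $\phi_\lambda$ oscillates by at most $5\eta\rho\leq\epsilon r/2$ on each part. Apply Lemma~\ref{lem:shell} to the functions that are constant on the parts.
\end{proof}

The next proof combines a coarse partition with a low-rank correction, as is usual for Kolmogorov widths (see~\cite{Ka}).

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
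Here constants may depend on $n$ and $N$. Let $\xi=\epsilon/4$ and $\eta=\epsilon^{2/(n+2)}\geq\epsilon$. Partition a shell into at most $C\eta^{-n}$ Borel sets of diameter at most $\eta\rho$. Choose a point in each, and let $y^*$ be the point chosen in the part containing $y$. Then $|\tilde a_i(y)-\tilde a_i(y^*)|\leq2\eta\rho$.

Move the vector $\tilde a(y^*)$ to $\tilde a(y)$ one coordinate at a time, using $\lfloor2\eta\rho/h\rfloor$ steps of size $0$ or $\pm h$ in each coordinate. Consider a step in coordinate $i$, and let $a$ be the smaller of its two endpoints. The minimum in~\eqref{eq:round} changes by the signed size of the step times
\[\prod_{l\neq i}\one\big[a_i-a_l<\tilde b_l-\tilde b_i\big].\]
Both $a$ and the step depend only on $y$. By (F2), the matrix $\tilde g(\lambda,y)-\tilde g(\lambda,y^*)$ therefore has $\gamma_2\leq C\eta\rho\log^{N-1}(1/\epsilon)$. It has at most $(10/\xi)^{2N}$ distinct rows, and likewise for columns. By (F3) we can approximate it from above, within $\epsilon\rho/8\leq\epsilon r/4$, by a matrix of rank at most $C\eta^2\epsilon^{-2}\log^{2N-1}(1/\epsilon)$.

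Adding the piecewise constant function $\tilde g(\lambda,y^*)-\lambda_j$ gives~\eqref{eq:sandwich} with $\beta=\epsilon/2$, and raises the rank by at most $C\eta^{-n}$. Since $\eta^{-n}=\eta^2\epsilon^{-2}=\epsilon^{-2n/(n+2)}$, Lemma~\ref{lem:shell} finishes the proof.
\end{proof}

\section{Lower bounds on the number of moments}\label{sec:lower}

In this Section we assume only that
\begin{equation}\label{eq:hyp}
\begin{gathered}
\M\supseteq B_\delta(\mu)\text{ is a moment set of order }m,\\
\text{and every prior in }\M\text{ lies in }B_{D\delta}(\mu),
\end{gathered}
\end{equation}
and we bound $m$ from below. The first step is a partial converse to Lemma~\ref{lem:shell}. Since only one radius is involved, it contains error terms $e_i$ which are small only on average.

\begin{lemma}\label{lem:converse}
Assume~\eqref{eq:hyp} and let $Y\subseteq K$ be a finite set containing the sample. There is a space $V\subseteq\RR^Y$ of dimension at most $m+1$ with the following properties.
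\begin{enumerate}
\item For each admissible $\lambda$ there are $f_\lambda\in V$, $\theta\in[0,D]$ and $e\in[0,\infty)^N$ such that $\overline e\leq(D-\theta)\delta$ and
\[\phi_\lambda\leq f_\lambda\leq\theta d_i-\lambda_i+e_i\quad\text{on $Y$, for all }i.\]
In particular $0\leq f_\lambda-\phi_\lambda\leq(D-1)d_i+e_i$ on $Y\cap R_i(\lambda)$.
\item If every $R_i(\lambda)$ contains a point $y\in Y$ with $d_i(y)\geq2\delta$, then moreover $\overline e\leq2(D-1)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in Y$ choose priors $p_y^l$ converging weakly to the Dirac mass at $y$ as $l\to\infty$. Let $V_l\subseteq\RR^Y$ be spanned by the constants and the functions $y\mapsto\int f_jp_y^l$, where $f_1,\dots,f_m$ define $\M$. Along a subsequence $V_l$ converges to a space $V$, which contains the constants and has dimension at most $m+1$.

Let $a,a'$ be probability vectors on $Y$ with $a'-a\perp V$ and $\W(a,\mu)\leq\delta$. We claim that $\W(a',\mu)\leq D\delta$. Mix both vectors, with arbitrarily small weight, with a strictly positive probability vector at distance less than $\delta$ from $\mu$. This reduces the claim to strictly positive $a,a'$ with $\W(a,\mu)<\delta$. Let $a_l'$ be $a$ plus the orthogonal projection of $a'-a$ onto $V_l^\perp$. Then $a_l'\to a'$, and $a_l'$ is a probability vector for large $l$. The priors $\sum_ya(y)p_y^l$ and $\sum_ya_l'(y)p_y^l$ have the same $m$ moments. The first is eventually in $B_\delta(\mu)$, so the second is eventually in $B_{D\delta}(\mu)$. Letting $l\to\infty$ proves the claim.

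$(1)$ Maximize $\sum_ya'(y)\phi_\lambda(y)$ over $a'\geq0$ and $\pi\geq0$, subject to
\[\sum_y\pi(i,y)=\frac1N,\qquad\sum_{i,y}\pi(i,y)d_i(y)\leq\delta,\qquad a'-\sum_i\pi(i,\cdot)\perp V.\]
This linear program is feasible. By the claim and~\eqref{eq:dual}, its value is at most $D\delta-\overline\lambda$. Linear programming duality gives $f_\lambda\in V$, $\theta\geq0$ and $b\in\RR^N$ with
\[\phi_\lambda\leq f_\lambda\leq\theta d_i+b_i,\qquad\overline b+\theta\delta\leq D\delta-\overline\lambda.\]
Put $e=b+\lambda$. Evaluating at $x_i$ shows that $e_i\geq0$, and hence $\theta\leq D$.

$(2)$ This is clear if $\theta\geq1$. Otherwise, evaluating at the given points shows that $e_i\geq2(1-\theta)\delta$ for every $i$. Hence $\overline e\leq(D-1)\delta+\overline e/2$.
\end{proof}

\subsection{From low rank to low degree}
A \emph{gadget} is a pair $(t,s)$ of finitely valued random variables, not necessarily independent, together with a function $\chi(t,s)\in\{\pm1\}$. Define operators between the $L^2$ spaces of the two marginals by
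\[T_0g(s):=\EE[g(t)\mid s],\qquad T_1g(s):=\EE[\chi(t,s)g(t)\mid s].\]
The gadget has \emph{strength} $\kappa$ if $\|T_0g\|^2+\kappa\|T_1g\|^2\leq\|g\|^2$ for all $g$.

Given a gadget and $k\geq1$, take $k$ independent copies $(t_j,s_j)$ and, independently of them, a uniform $\sigma\in\{\pm1\}^k$. Write $\mathbf t=(t_j)$, $\mathbf s=(s_j)$ and
\[z_j:=\sigma_j\chi(t_j,s_j).\]
Then $z$ is uniform on $\{\pm1\}^k$ and independent of $(\mathbf t,\mathbf s)$. Let $\#z$ be the number of its coordinates equal to $+1$. For a matrix $A$ with rows $\mathbf t$ and columns $(\mathbf s,\sigma)$, define
\[F(z):=\EE[A\mid z],\qquad G(\ell):=\EE[A\mid\#z=\ell].\]

\begin{lemma}\label{lem:pattern}
Suppose that the gadget has strength $\kappa\geq1$, and let $\nu\geq1$ be an integer. Then $F$ and $G$ are each within $\kappa^{-\nu/2}\sqrt{\rk A}\,\max|A|$ of a polynomial of degree less than $\nu$, uniformly on their domains.
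\end{lemma}

\begin{proof}
Write $A=\langle a(\mathbf t),b(\mathbf s,\sigma)\rangle$ with $|a|\leq\gamma_2(A)$ and $|b|\leq1$. For $J\subseteq\{1,\dots,k\}$ let $z^J=\prod_{j\in J}z_j$. Let $T_J$ be the tensor product with $T_1$ in the positions of $J$ and $T_0$ elsewhere. The coefficient of $z^J$ in $F$ is
\[\widehat F(J)=\EE[Az^J]=\EE\big\langle\sigma^J(T_Ja)(\mathbf s),\,b(\mathbf s,\sigma)\big\rangle.\]
Fix $v\in\{\pm1\}^k$. By Cauchy--Schwarz and the orthonormality of the $\sigma^J$,
\[\Big|\sum_{|J|\geq\nu}\widehat F(J)v^J\Big|^2\leq\sum_{|J|\geq\nu}\|T_Ja\|^2\leq\kappa^{-\nu}\big\langle a,(T_0^*T_0+\kappa T_1^*T_1)^{\otimes k}a\big\rangle\leq\kappa^{-\nu}\gamma_2(A)^2.\]
With (F1), this proves the assertion for $F$. The assertion for $G$ follows because the average of $z^J$ over $\{\#z=\ell\}$ is a polynomial in $\ell$ of degree at most $|J|$.
\end{proof}

\begin{example}\label{ex:index}
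Let $t\in\{\pm1\}^b$ and $s\in[b]:=\{1,\dots,b\}$ be independent and uniform, and let $\chi=t(s)$. This is the gadget of~\cite{Sh1}. It has strength $b$, because by Bessel's inequality
\[\|T_0g\|^2+b\|T_1g\|^2=(\EE g)^2+\sum_{a\in[b]}\big(\EE[t(a)g]\big)^2\leq\|g\|^2.\]
\end{example}

\begin{example}\label{ex:circle}
Let $Q\geq6$ be an integer and $S=\sum_{a=1}^Q1/a$. Let $t$ be uniform on $\ZZ/4Q\ZZ$. Independently, let $u$ take each of the values $\pm a$, $1\leq a\leq Q$, with probability $1/(2aS)$. Put $s=t+u$ and $\chi=\operatorname{sign}u$. Harmonic weights are the classical test for triangular matrices~\cite{KP}. We show that this gadget has strength $S/16$.

Both operators are convolutions. On the character of frequency $\vartheta\in\frac{\pi}{2Q}\ZZ$, their eigenvalues have moduli $|\tau_0|$ and $|\tau_1|$, where
\[\tau_0=\frac1S\sum_{a=1}^Q\frac{\cos a\vartheta}a,\qquad\tau_1=\frac1S\sum_{a=1}^Q\frac{\sin a\vartheta}a.\]
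The trivial character has $\tau_0=1$ and $\tau_1=0$. For the others $|\sin(\vartheta/2)|\geq3/(4Q)$, so the formula for the Dirichlet kernel gives $|\sum_a\cos a\vartheta|\leq2Q/3+1/2\leq3Q/4$. Therefore
\[S(1\pm\tau_0)\geq\frac1Q\sum_a(1\pm\cos a\vartheta)\geq\frac14,\]
and $\tau_0^2\leq1-1/(4S)$. The partial sums of $\sum\sin(a\vartheta)/a$ are bounded in absolute value by the Gibbs constant $\int_0^\pi\frac{\sin x}xdx<2$, so $|\tau_1|\leq2/S$. Hence $\tau_0^2+(S/16)\tau_1^2\leq1$.
\end{example}

\subsection{The maximum norm}

\begin{proof}[Proof of Theorem~\ref{thm:general} part $(2)$]
Here $d_{ij}=2$ for $i\neq j$, so every $\lambda\in[0,2]^N$ is admissible. On $[-1,1]^N$ we have $d_i(y)=2-y_i$. We apply Lemma~\ref{lem:converse} to a set $Y$ containing all the points named below. Averaging its upper bound over $i$ gives $|f_\lambda|\leq4D\leq12$. In each step, row $\mathbf t$ of the matrix $A$ is a fixed linear image of $f_{\lambda^{\mathbf t}}$, so $\rk A\leq m+1$. The quantities $\theta$ and $e$ depend only on the row.

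\emph{Step 1: the term $\log N$.} Use Example~\ref{ex:index} with $k=1$ and $b=\lfloor N/2\rfloor$. Label $2kb$ of the sample points by the triples $(j,a,\omega)\in[k]\times[b]\times\{\pm1\}$. Set
\begin{equation}\label{eq:weights}
\lambda^{\mathbf t}_{(j,a,\omega)}:=1+\omega t_j(a),
\end{equation}
and give weight $0$ to any unlabelled point. Let $A=f_{\lambda^{\mathbf t}}(x_i)$ with $i=(1,s_1,\sigma_1)$. Then $\lambda_i^{\mathbf t}=1+z_1$, so $F(-1)\geq0$. Given $\mathbf t$ and $z_1=1$, the index $i$ is uniform among $b$ indices. Since $\overline e\leq3\delta$, we get $F(1)\leq-2+3\delta N/b\leq-1/2$. Lemma~\ref{lem:pattern} with $\nu=1$ gives $12\sqrt{(m+1)/b}\geq1/4$. Thus $\log m\geq\frac12\log N$ for $N\geq N_0$. This settles the range $L\leq1/N$.

\emph{Step 2: bounded $L$.} Suppose $1/N\leq L\leq1$. Use Example~\ref{ex:index} and the weights~\eqref{eq:weights}, now with $b=2$ and $k=\lfloor N/4\rfloor$. Let $y=y(\mathbf s,\sigma)$ have coordinate $1$ at the labels $(j,s_j,\sigma_j)$ and $-1$ elsewhere. It is at distance $1$ from these $k$ sample points, whose weights are $1+z_j$, and at distance $3$ from the others. Put $A=f_{\lambda^{\mathbf t}}(y)$.

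If $\#z=0$ then $\phi_{\lambda^{\mathbf t}}(y)=1$, so $G(0)\geq1$. If $\#z=1$, let $i=(j,s_j,\sigma_j)$ for the index $j$ with $z_j=1$. Then $A\leq\theta-2+e_i$. Given $\mathbf t$ and $\#z=1$, the label $i$ is uniform among $2k$ labels. The conditional mean of $A$ is therefore at most
\[\theta-2+\frac N{2k}(D-\theta)\delta\leq D-2.\]
Consequently $G(0)-G(1)\geq3-D=2(1-e^{-L})\geq L$.

Let $\nu$ be the least integer with $12\sqrt{m+1}\,2^{-\nu/2}\leq L/4$. By Lemma~\ref{lem:pattern}, some polynomial $P$ of degree less than $\nu$ has $|P|\leq13$ on $\{0,\dots,k\}$ and $P(0)-P(1)\geq L/2$. By (P1), $\nu\geq c\sqrt{NL}$. On the other hand, $L\geq1/N$ and Step 1 give $\nu\leq C\log m$. This settles $L\leq1$. Hypothesis~\eqref{eq:hyp} persists when $D$ increases, so the case $L=1$ also settles $1\leq L\leq L_0$, for any absolute constant $L_0$.

\emph{Step 3: large $L$.} Suppose $L_0\leq L\leq N$, with $L_0$ a sufficiently large absolute constant. Put
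\[\epsilon=D-1,\qquad Q=\lceil\epsilon^{-1/2}\rceil,\qquad h=\frac1{8Q},\qquad k=\lfloor N/8\rfloor.\]
We use Example~\ref{ex:circle}, which has strength $\kappa=S/16\geq cL$. Label $4k$ sample points by the triples $(j,a,\omega)\in[k]\times\{0,1\}\times\{\pm1\}$. The others, at least $N/2$ in number, are called reference points.

Write $t_j=2Qa_j+\hat t_j$ with $a_j\in\{0,1\}$ and $0\leq\hat t_j<2Q$. For $a\in\{0,1\}$, let $s_j^a\in[-Q,3Q)$ be the integer congruent to $s_j-2Qa$ modulo $4Q$. Then $s_j^{a_j}=\hat t_j+u_j$. Define $\lambda^{\mathbf t}\in[0,1]^N$ and two points $y^0,y^1\in[-1,1]^N$, depending on $(\mathbf s,\sigma)$, by
\[\lambda^{\mathbf t}_{(j,a,\omega)}=\begin{cases}\frac34-\omega h\hat t_j&\text{if }a=a_j,\\0&\text{otherwise,}\end{cases}\qquad
y^\iota_{(j,a,\omega)}=\begin{cases}\omega hs_j^a&\text{if }\omega=\sigma_j,\\-1&\text{otherwise.}\end{cases}\]
At reference indices set $\lambda_i^{\mathbf t}=3/4$ and $y_i^\iota=\iota h$.

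The sum $y_i^\iota+\lambda_i^{\mathbf t}$ equals $\frac34+h\sigma_ju_j$ at the label $(j,a_j,\sigma_j)$, and is at most $3/8$ at every other label. Hence
\[\phi_{\lambda^{\mathbf t}}(y^\iota)=\tfrac54-h\max(\iota,\sigma_1u_1,\dots,\sigma_ku_k).\]
Each $\sigma_ju_j$ is a nonzero integer of sign $z_j$, so
\[\phi_{\lambda^{\mathbf t}}(y^0)-\phi_{\lambda^{\mathbf t}}(y^1)=h\,\one[\#z=0].\]
Let $A=\big(f_{\lambda^{\mathbf t}}(y^0)-f_{\lambda^{\mathbf t}}(y^1)\big)/h$, so that $|A|\leq24/h$. Whenever $y^0$ and $y^1$ both lie in $R_i(\lambda^{\mathbf t})$, Lemma~\ref{lem:converse} part $(1)$ gives
\[|A-\one[\#z=0]|\leq(3\epsilon+e_i)/h.\]

The point $x_i/2$ lies in $R_i(\lambda^{\mathbf t})$ at distance $1$ from $x_i$, so Lemma~\ref{lem:converse} part $(2)$ gives $\overline e\leq\epsilon/4$. If $\#z=0$, any reference index will serve as $i$, and one of them has $e_i\leq2\overline e$. If $\#z\geq1$, take $i=(j,a_j,\sigma_j)$ where $j$ maximizes $\sigma_ju_j$, with ties broken uniformly at random. The pairs $(u_j,\sigma_j)$ are i.i.d.\ and independent of $\mathbf t$. So, given $\mathbf t$ and $\#z$, the index $j$ is uniform, and $e_i$ has conditional mean at most $N\overline e/k\leq16\overline e$. In all cases
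\[|G(\ell)-\one[\ell=0]|\leq7\epsilon/h.\]

Let $\nu$ be the least integer with $\kappa^\nu\geq(m+1)\epsilon^{-2}$. By Lemma~\ref{lem:pattern}, a polynomial of degree less than $\nu$ approximates $\one[\ell=0]$ within $31\epsilon/h\leq500\sqrt\epsilon$. Apply (P2) with $\eta=\max(500\sqrt\epsilon,2^{-k})$. Since $L_0\leq L\leq N$, we have $\log(1/\eta)\geq cL$, and so $\nu\geq c\sqrt{NL}$. By the minimality of $\nu$,
\[\log(m+1)\geq(\nu-1)\log\kappa-2L.\]
As $\sqrt{NL}\geq L$ and $\kappa\geq cL$, the right-hand side is at least $c\sqrt{NL}\log(2+L)$ once $L_0$ is large enough. Together with Step 1, this proves the Theorem.
\end{proof}

\begin{remark}
In~\cite{VV} the level sets of $d_i-d_j$, $i\neq j$, are assumed to have measure zero, which fails for the maximum norm. It holds for the norm $\|\cdot\|_\infty+\eta\|\cdot\|_2$. Indeed, by strict convexity, $d_i-d_j$ is then strictly monotone on every line parallel to $x_i-x_j$ that misses $x_i$. The two norms differ by a factor of at most $1+\eta\sqrt N$. So for $D<3$ and $\eta$ small enough, Theorem~\ref{thm:general} part $(2)$ holds for the new norm with $c/2$ in place of $c$.
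\end{remark}

\subsection{The Euclidean norm}

\begin{proof}[Proof of Theorem~\ref{thm:euclid} part $(2)$]
Take $w$ from (P3) with $\eta=\alpha/4$, and set
\[k=\Big\lfloor\frac1{48^2w\epsilon^2}\Big\rfloor,\qquad h=\frac1{2\sqrt{kw}}\geq24\epsilon,\qquad\delta_0=\frac h{24(4k)^w},\qquad b=\Big\lfloor\frac{N^{1/w}}{2k}\Big\rfloor.\]
Let $\Phi$ be the function on $\{\pm1\}^k$ given by (P3), and let $\nu$ be the least degree of a polynomial within $1/3$ of it. For small $\epsilon$ we have $k\geq w$ and $\nu/w>\epsilon^{-2+\alpha}$. For large $N$ we have $\binom{2kb}w\leq N\leq(4kb)^w$.

Take orthonormal vectors $v_l$ indexed by the labels $l\in[k]\times[b]\times\{\pm1\}$. The sample consists of the points $x_I=w^{-1/2}\sum_{l\in I}v_l$, for all sets $I$ of $w$ labels. We complete it to size $N$ with further orthonormal vectors, orthogonal to the $v_l$.

Use Example~\ref{ex:index}. Put $\lambda_I^{\mathbf t}=h$ if the labels $(j,a,\omega)\in I$ have distinct indices $j$ and the partial assignment $z_j=\omega t_j(a)$ forces $\Phi=1$. All other weights are $0$. Distinct sample points are at distance at least $\sqrt{2/w}\geq h$, so $\lambda^{\mathbf t}$ is admissible.

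For a column $(\mathbf s,\sigma)$ let $U=\{(j,s_j,\sigma_j):j\in[k]\}$ and $y=k^{-1/2}\sum_{l\in U}v_l$. Then $|y-x_I|^2=2-4h|I\cap U|$. The points $x_I$ with $I\subseteq U$ are at distance $d^\circ:=\sqrt{2-4hw}$ from $y$, and all other sample points are at distance at least $d^\circ+h$. Hence
\[\phi_{\lambda^{\mathbf t}}(y)=d^\circ-h\Phi(z).\]
The minimum is attained at $I=\{(j,s_j,\sigma_j):j\in J(z)\}$ for a set $J(z)$ of size $w$ that depends only on $z$. If $\Phi(z)=1$, choose $J(z)$ to contain the variables of a satisfied conjunction. Otherwise choose it arbitrarily.

Apply Lemma~\ref{lem:converse} with all these points $y$ in $Y$, and let $A=f_{\lambda^{\mathbf t}}(y)$. Then $|A|\leq3$, $\rk A\leq m+1$ and $\overline e\leq2\delta$. Given $\mathbf t$ and $z$, the vector $\mathbf s$ is uniform, so $I$ is uniform among $b^w$ sets. For $\delta\leq\delta_0$ it follows that
\[|F(z)-d^\circ+h\Phi(z)|\leq2\epsilon+2\delta N/b^w\leq h/6.\]
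By the choice of $\nu$, no polynomial of degree less than $\nu$ is within $h/6$ of $F$. Lemma~\ref{lem:pattern} gives $m+1\geq(h/18)^2b^\nu$. Since $b\geq N^{1/w}/(4k)$ and $\nu/w>\epsilon^{-2+\alpha}$, the claim follows for large $N$.
\end{proof}

For a fixed sample we use a vertex of a weighted Voronoi diagram to produce a perturbed identity matrix. The trace bound for the rank of such matrices is standard~\cite{Al}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Here constants may depend on $K$ and the sample. Number the points so that $x_1,\dots,x_{n+1}$ are affinely independent, and let $Z=(d_j-d_{n+1})_{j\leq n}$.

Inside their simplex, the gradients $\nabla d_1,\dots,\nabla d_{n+1}$ span $\RR^n$, and a combination of them with positive coefficients vanishes. A vector having the same inner product with all of them is therefore zero, so the Jacobian determinant of $Z$ is nonzero there. This determinant is real analytic on the connected set $\RR^n\setminus\{x_1,\dots,x_{n+1}\}$. Hence it is nonzero at some interior point $y^\circ$ of $K$ which lies on no line through two sample points.

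Put $\lambda_i^\circ=d_i(y^\circ)$ for $i\leq n+1$, and take $\lambda_i^\circ$ slightly smaller than $d_i(y^\circ)$ for $i>n+1$. By the strict triangle inequality, there is $\rho>0$ such that every $\lambda$ near $\lambda^\circ$ satisfies $\lambda_i-\lambda_j\leq d_{ij}-2\rho$ for $i\neq j$. We take $\rho$ so small that the closed ball of radius $\rho$ about each $x_i$ lies in $K$. This ball then lies in $R_i(\lambda)$. Put one of its boundary points in $Y$ and let $\delta_0=\rho/2$. Both parts of Lemma~\ref{lem:converse} apply, and give $|f_\lambda-\phi_\lambda|\leq C\epsilon$ on $Y$ for all such $\lambda$.

Let $h=\epsilon^{2/(n+2)}$ and $T=\lfloor c/h\rfloor$ with $c$ small. For $t,z\in\ZZ^n$ of maximum norm at most $T+1$, let $\lambda^t=\lambda^\circ+h(t,0,\dots,0)$, and let $y_z$ be the point near $y^\circ$ with $Z(y_z)=Z(y^\circ)+hz$. Include the points $y_z$ in $Y$. Only the first $n+1$ sample points can attain the minimum at these points, so
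\[\phi_{\lambda^t}(y_z)=d_{n+1}(y_z)-d_{n+1}(y^\circ)+h\psi(z-t),\qquad\psi(v):=\min(0,v_1,\dots,v_n).\]
For $v\in\ZZ^n$ we have $\psi(v+(1,\dots,1))-\psi(v)=1-\prod_j\one[v_j\geq0]$. One further backward difference in each coordinate turns this into $-\one[v=0]$.

Apply the corresponding $n+1$ differences in the variable $t$ to the matrix $f_{\lambda^t}(y_z)$, and divide by $-h$. The term independent of $t$ disappears. We obtain a square matrix $A$, indexed by $\{-T,\dots,T\}^n$, of size $M\asymp h^{-n}$ and rank at most $m+1$. Its entries are within $C\epsilon/h=Ch^{n/2}$ of those of the identity. For small $\epsilon$,
\[m+1\geq\frac{(\operatorname{tr}A)^2}{\sum_{t,z}A(t,z)^2}\geq\frac{(M/2)^2}{C(M+M^2h^n)}\geq c\,h^{-n}=c\,\epsilon^{-\frac{2n}{n+2}}.\qedhere\]
\end{proof}

\section{Applications to minimum cross-entropy inference}\label{sec:app}

For a prior $p$, let $q^*(\delta)$ be the minimizer of $H(\cdot,p)$ over $B_\delta(\mu)$. The preceding results describe what happens when the ball is replaced by a moment set.

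\begin{corollary}\label{cor:inference}
Let $D=1+\epsilon$ with $\epsilon>0$.
\begin{enumerate}
\item Let $\M$ be one of the moment sets of Section~\ref{sec:upper} for the factor $D$. For every prior $p$, the minimizer $q_\M$ of $H(\cdot,p)$ over $\M$ exists, lies in $B_{D\delta}(\mu)$ and satisfies
\[H(q^*(\delta),q_\M)\leq2\epsilon\,H(q^*(\delta/2),p).\]
\item In the setting of any of our three lower bounds, let $\M\supseteq B_\delta(\mu)$ be a moment set of order less than that bound. Then for some prior, the minimizer of the cross-entropy over $\M$ lies outside $B_{D\delta}(\mu)$.
\end{enumerate}
\end{corollary}

\begin{proof}
$(1)$ Let $\mathcal H(\delta)=H(q^*(\delta),p)$. This function is finite and nonnegative, and it is convex because $H(\cdot,p)$ and $\W(\cdot,\mu)$ are. The set $\M$ is convex and closed in $L^1$. By Csisz\'ar~\cite[Theorems 2.1 and 2.2]{Cs}, $q_\M$ exists and $H(q,q_\M)\leq H(q,p)-H(q_\M,p)$ for all $q\in\M$. Therefore
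\[H(q^*(\delta),q_\M)\leq\mathcal H(\delta)-\mathcal H(D\delta)\leq2\epsilon\big(\mathcal H(\delta/2)-\mathcal H(\delta)\big)\leq2\epsilon\,\mathcal H(\delta/2).\]

$(2)$ The lower bounds were derived from~\eqref{eq:hyp} alone. So some prior $p\in\M$ lies outside $B_{D\delta}(\mu)$, and this prior is its own minimizer.
\end{proof}

Once the prior is known, the single moment $\phi_{\lambda^*}$ sought by the cutting plane algorithm of~\cite{VV} determines $q^*(\delta)$. Our lower bounds do not limit the running time of such algorithms. They show what is gained by adapting the moments to the prior. In the maximum norm, a relaxation that serves all priors within any fixed factor below $3$ can require $\exp(\Omega(\sqrt N))$ moments.

\end{document}
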